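# Q-Learning with Gradient Target Tracking: A Short Convergence Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short, self-contained proof that Q-learning with asymmetric or symmetric gradient target tracking (AGT2-QL and SGT2-QL) converges to the optimal Q-function with probability one. The original proof, due to Park, Lee, and Lee, uses ordinary differential equation (ODE) models, switching systems, and the Borkar–Meyn theorem. We instead show that the limiting error of each estimate is at most an explicit multiple of the limiting error of the other. The product of the two multiples is less than one, so both errors vanish. The only tools are a scalar averaging lemma and the convergence of a random series, each proved here in a few lines. The proof covers every tracking weight and step-size sequence allowed in the original theorems, and it extends to adaptive behavior policies.

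## 1 Introduction

Target networks are a basic component of value-based reinforcement learning. The deep Q-network (DQN) [1] refreshes its target by periodic copying, and soft updates [2] refresh it by averaging parameters. Park, Lee, and Lee [3] proposed training the target by gradient descent, either asymmetrically (AGT2-DQN) or symmetrically (SGT2-DQN). Their main theoretical result [3, Theorems 3 and 4] is that the tabular versions, AGT2-QL and SGT2-QL, converge almost surely for every tracking weight $\beta>0$. However, the proof is long. For each algorithm it builds an ODE model and two comparison systems, proves their stability, and then invokes a general stochastic approximation theorem.

To remove this machinery, we study just two numbers, the limiting errors of the online and target estimates:

$$\ell_A:=\limsup_{k\to\infty}\|Q^A_k-Q^*\|_\infty,\qquad \ell_B:=\limsup_{k\to\infty}\|Q^B_k-Q^*\|_\infty. \tag{1}$$

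Both are finite because the updates are eventually convex combinations. For AGT2-QL, we prove $\ell_A\le\gamma\ell_B$ and $\ell_B\le\ell_A$, where $\gamma<1$ is the discount factor. For SGT2-QL, the same calculation shows that each number is at most $(\gamma+\beta)/(1+\beta)$ times the other. In either case, $\ell_A=\ell_B=0$.

Finally, we record two by-products. The argument applies to $\varepsilon$-greedy behavior policies, which the analysis in [3] excludes. A static version of it also recovers the loss-to-error bounds of [3] and corrects one of them.

## 2 Related works

The proof in [3] follows the switching system framework of Lee and He [4] and rests on the Borkar–Meyn theorem [5]. It is the only written proof for these two algorithms that we know of. For standard and smooth Q-learning, Lee and Na [6] replace the comparison systems with a polynomial Lyapunov function, while keeping the ODE method. Zhang [7] avoids ODEs by combining a smooth squared $p$-norm, a second-order drift estimate, and the Robbins–Siegmund theorem.

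The closest approach to ours is the asynchronous contraction theory of Tsitsiklis [8] and Jaakkola, Jordan, and Singh [9]. One can deduce the present theorems from [8]. For AGT2-QL this needs a weighted norm, because the underlying map $(Q^A,Q^B)\mapsto(TQ^B,Q^A)$, with $T$ the Bellman operator, is not a contraction in the maximum norm. That deduction leaves the work inside the cited theorem, whose proof involves iterate-dependent noise, a rescaling argument for boundedness, and an induction over shrinking boxes with restarted noise processes. Among later proofs for standard Q-learning, Regehr and Ayoub [10] use the action-replay process and the Robbins–Monro theorem, and Belomestny et al. [11] control weighted martingale tails by summation by parts.

Our ingredients are known. Evaluating the noise at $Q^*$ rather than at the current iterate appears in Szepesvári and Littman [12] and Wainwright [13]. Boundedness of Q-learning by direct induction appears in Gosavi [14]. Arguing pathwise from a convergent noise series follows the tradition of Kushner and Clark [15], and absorbing the tail of that series into the iterate is a standard device.

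In summary, the contribution is an arrangement of these ideas that needs no general convergence theorem. Unlike [3–7], it has no ODE or Lyapunov function. Unlike the route through [8], it has no weighted norm, rescaling, or induction over shrinking boxes, and probability enters only through sums of independent variables that do not involve the iterates.

## 3 Preliminaries

### 3.1 Markov decision problem

Let $\mathcal S$ and $\mathcal A$ be finite state and action spaces, $P$ the transition kernel, $r(s,a,s')$ the reward, and $\gamma\in[0,1)$ the discount factor. Write $r_{\max}:=\max|r(s,a,s')|$. Let $\mathbf 1(s')$ be $0$ at terminal states, if there are any, and $1$ elsewhere. The Bellman operator

$$(TQ)(s,a):=\sum_{s'\in\mathcal S}P(s'|s,a)\Big[r(s,a,s')+\mathbf 1(s')\gamma\max_{a'\in\mathcal A}Q(s',a')\Big]$$

is a $\gamma$-contraction in $\|\cdot\|_\infty$, and the optimal Q-function $Q^*$ is its fixed point.

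### 3.2 Assumptions

We use the hypotheses of [3], where the positivity of $d$ is stated in Appendix D.

**Assumption 1.** The step-sizes are deterministic, with $0\le\alpha_k\le1$, $\sum_k\alpha_k=\infty$, and $\sum_k\alpha_k^2<\infty$.

**Assumption 2.** The samples $(s_k,a_k,s_k')$ are i.i.d., with $s_k\sim p$, $a_k\sim b(\cdot|s_k)$, and $s_k'\sim P(\cdot|s_k,a_k)$. Moreover, $d(s,a):=p(s)b(a|s)>0$ for every $(s,a)$.

## 4 Q-learning with gradient target tracking

We first recall the algorithms. For a table $Q$, define the sampled target

$$y_k(Q):=r(s_k,a_k,s_k')+\mathbf 1(s_k')\gamma\max_{a\in\mathcal A}Q(s_k',a).$$

Since the maximum is nonexpansive in $\|\cdot\|_\infty$, every sample satisfies

$$|y_k(Q)|\le r_{\max}+\gamma\|Q\|_\infty,\qquad |y_k(Q)-y_k(Q^*)|\le\gamma\|Q-Q^*\|_\infty. \tag{2}$$

At step $k$, both algorithms change only the entry $i_k:=(s_k,a_k)$ of each table. AGT2-QL is

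$$\begin{aligned}
Q^A_{k+1}(i_k)&=Q^A_k(i_k)+\alpha_k\{y_k(Q^B_k)-Q^A_k(i_k)\},\\
Q^B_{k+1}(i_k)&=Q^B_k(i_k)+\alpha_k\beta\{Q^A_k(i_k)-Q^B_k(i_k)\},
\end{aligned}$$

and SGT2-QL is

$$\begin{aligned}
Q^A_{k+1}(i_k)&=Q^A_k(i_k)+\alpha_k\{y_k(Q^B_k)-Q^A_k(i_k)+\beta(Q^B_k(i_k)-Q^A_k(i_k))\},\\
Q^B_{k+1}(i_k)&=Q^B_k(i_k)+\alpha_k\{y_k(Q^A_k)-Q^B_k(i_k)+\beta(Q^A_k(i_k)-Q^B_k(i_k))\}.
\end{aligned}$$

Let $X\in\{A,B\}$ label the table being updated, and let $Y$ label the other one. All four updates have the form

$$Q^X_{k+1}(i_k)=(1-\lambda\alpha_k)Q^X_k(i_k)+\lambda\alpha_k\big[\tau\,y_k(Q^Y_k)+(1-\tau)Q^Y_k(i_k)\big], \tag{3}$$

with the following constants.

| Update | $\lambda$ | $\tau$ | $\rho_X:=\tau\gamma+1-\tau$ |
|---|---|---|---|
| AGT2-QL, $X=A$ | $1$ | $1$ | $\gamma$ |
| AGT2-QL, $X=B$ | $\beta$ | $0$ | $1$ |
| SGT2-QL, $X=A$ or $B$ | $1+\beta$ | $1/(1+\beta)$ | $(\gamma+\beta)/(1+\beta)$ |

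## 5 Analysis of optimality

Bounding each error by the other is already useful for two fixed tables $Q_1,Q_2$, such as the outputs of two trained networks. This section is not needed for the convergence proof.

As in [3, Section 5], let $\mathbf 1\equiv1$, draw $(s,a)$ uniformly and $s'\sim P(\cdot|s,a)$, and put

$$J_{ij}:=\mathbb E\Big[\big(r(s,a,s')+\gamma\max_{a'}Q_j(s',a')-Q_i(s,a)\big)^2\Big],\qquad G:=\frac\beta2\,\mathbb E\big[(Q_1(s,a)-Q_2(s,a))^2\big].$$

For $\varepsilon>0$, write $\delta_1:=\sqrt{\varepsilon|\mathcal S||\mathcal A|}$ and $\delta_2:=\sqrt{2\varepsilon|\mathcal S||\mathcal A|/\beta}$.

**Theorem 1.** *If the AGT2-DQN losses $J_{12}$ and $G$ are at most $\varepsilon$, then*

$$\|Q_1-Q^*\|_\infty\le\frac{\delta_1+\gamma\delta_2}{1-\gamma},\qquad \|Q_2-Q^*\|_\infty\le\frac{\delta_1+\delta_2}{1-\gamma}.$$

*The two bounds can be attained simultaneously.*

**Theorem 2.** *If the SGT2-DQN losses $J_{12}+G$ and $J_{21}+G$ are at most $\varepsilon$, then both errors are at most $(\delta_1+\gamma\delta_2)/(1-\gamma)$.*

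Appendix F proves both statements. They agree with [3, Theorems 1 and 2], except that the AGT2-DQN bound for $Q_2$ is stated there as $(2\delta_1+\gamma\delta_2)/(1-\gamma)$. By Theorem 1, that bound holds when $\beta\ge2(1-\gamma)^2$ and can fail for every smaller $\beta$.

## 6 Convergence analysis for tabular case

We now state the main results, which are Theorems 3 and 4 of [3]. We begin with the asymmetric algorithm.

**Theorem 3.** *Under Assumptions 1 and 2, for any $\beta>0$ and any initial tables, the iterates of AGT2-QL satisfy $Q^A_k\to Q^*$ and $Q^B_k\to Q^*$ with probability one.*

The key step is the inequality $\ell_X\le\rho_X\ell_Y$. The bracket in (3) differs from $Q^*(i_k)$ by two terms. One is at most $\rho_X$ times the error of the other table, and the other is a noise term that does not depend on either table. Averaging removes the noise and cannot enlarge the first term in the limit. Appendices A and B make this precise, and Appendix C deduces the theorem. The same inequality settles the symmetric algorithm in Appendix D.

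**Theorem 4.** *Under Assumptions 1 and 2, for any $\beta>0$ and any initial tables, the iterates of SGT2-QL satisfy $Q^A_k\to Q^*$ and $Q^B_k\to Q^*$ with probability one.*

The proof produces a single event of probability one on which both algorithms converge for all $\beta>0$ and all initial tables. Random initialization therefore needs no separate treatment. Independence of the samples can also be dropped, as shown in Appendix E.

**Theorem 5.** *Let Assumption 1 hold. Suppose that, conditionally on $(s_k,a_k)$ and all earlier samples, $s_k'$ has law $P(\cdot|s_k,a_k)$. Then, for both algorithms and any $\beta>0$, we have $Q^A_k,Q^B_k\to Q^*$ almost surely on the event that $\sum_{k:\,i_k=i}\alpha_k=\infty$ for every $i\in\mathcal S\times\mathcal A$.*

This covers Markovian trajectories and $\varepsilon$-greedy behavior policies whenever they meet the stated visitation condition.

## 7 Conclusion

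This paper derives the convergence of AGT2-QL and SGT2-QL from one inequality between the limiting errors of the two estimates. The proof also explains why every $\beta>0$ is admissible: the weight changes the constants in (3), but the product $\rho_A\rho_B$ always stays below one. As in [3], the convergence results are asymptotic and concern the tabular algorithms.

## Appendix A. Convergence analysis with scalar sequences

### A.1 Averaging

The first tool is deterministic.

**Lemma 1.** *Suppose that real sequences satisfy*

$$x_{k+1}=(1-\eta_k)x_k+\eta_k(u_k+v_k),$$

*where $\eta_k\in[0,1]$ for all large $k$, $\sum_k\eta_k=\infty$, and $\sum_k\eta_kv_k$ converges. Then $\limsup_k|x_k|\le\limsup_k|u_k|$.*

*Proof.* The tails $z_k:=\sum_{j\ge k}\eta_jv_j$ tend to zero, and $z_k=\eta_kv_k+z_{k+1}$ gives

$$x_{k+1}+z_{k+1}=(1-\eta_k)(x_k+z_k)+\eta_k(u_k+z_k).$$

Take any real $c>\limsup_k|u_k|$. From some index $m$ on, $\eta_k\in[0,1]$ and $|u_k+z_k|\le c$, so

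$$|x_{k+1}+z_{k+1}|-c\le(1-\eta_k)\big(|x_k+z_k|-c\big).$$

Since $\prod_{k=m}^{n}(1-\eta_k)\le\exp(-\sum_{k=m}^n\eta_k)\to0$, iterating gives $\limsup_k|x_k|=\limsup_k|x_k+z_k|\le c$. ∎

### A.2 Random series

The second tool is Kolmogorov's convergence criterion (see [16, Chapter 12]). We include its classical proof. Theorems 3 and 4 need only the case of independent variables with mean zero.

**Lemma 2.** *Let $\xi_k$ be random variables with $|\xi_k|\le K$ for a constant $K$ and $\mathbb E[\xi_k\mid\xi_0,\dots,\xi_{k-1}]=0$. Under Assumption 1, $\sum_k\alpha_k\xi_k$ converges almost surely.*

*Proof.* Fix $m$ and $t>0$, and put $S_n:=\sum_{k=m}^{n-1}\alpha_k\xi_k$. Let $I_k$ be the indicator of $\max_{m\le j\le k}|S_j|\le t$. It is determined by $\xi_0,\dots,\xi_{k-1}$, so the variables $\alpha_kI_k\xi_k$ are orthogonal. If $|S_j|>t$ for some $m\le j\le n$, then $\sum_{k=m}^{n-1}\alpha_kI_k\xi_k$ equals the first such $S_j$. Applying Chebyshev's inequality to this sum and letting $n\to\infty$, we get

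$$\mathbb P\Big(\sup_{n\ge m}|S_n|>t\Big)\le\frac{K^2}{t^2}\sum_{k\ge m}\alpha_k^2.$$

The right side tends to zero as $m\to\infty$. Hence, almost surely, for each $t\in\{1,\tfrac12,\tfrac13,\dots\}$ there is an $m$ with $\sup_{n\ge m}|S_n|\le t$. This is the Cauchy criterion. ∎

## Appendix B. Tracking inequality

**Lemma 3.** *Under Assumptions 1 and 2, for either algorithm, the limiting errors (1) are almost surely finite and satisfy*

$$\ell_A\le\rho_A\ell_B,\qquad \ell_B\le\rho_B\ell_A.$$

*Proof.* **Step 1: the noise.** Let $w_k:=y_k(Q^*)-Q^*(i_k)$, and let $e_k(i)$ be the indicator of $i_k=i$. For each $i\in\mathcal S\times\mathcal A$, the variables $e_k(i)w_k$ and $e_k(i)-d(i)$ are fixed functions of the $k$-th sample, so each forms a bounded i.i.d. sequence. Both have mean zero, since $\mathbb E[e_k(i)]=d(i)$ and

$$\mathbb E[e_k(i)w_k]=d(i)\big((TQ^*)(i)-Q^*(i)\big)=0.$$

Apply Lemma 2 to both sequences, and use $d(i)\sum_k\alpha_k=\infty$. Almost surely, for every $i$,

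$$\sum_k\alpha_ke_k(i)w_k\ \text{ converges},\qquad \sum_k\alpha_ke_k(i)=\infty. \tag{4}$$

Fix a sample path on which (4) holds. The remaining steps are deterministic.

**Step 2: boundedness.** Since $\alpha_k\to0$, there is an $m$ with $(1+\beta)\alpha_k\le1$ for all $k\ge m$. For such $k$, the update (3) is a convex combination of $Q^X_k(i_k)$, $y_k(Q^Y_k)$, and $Q^Y_k(i_k)$. Put

$$M:=\max\Big\{\frac{r_{\max}}{1-\gamma},\ \|Q^A_m\|_\infty,\ \|Q^B_m\|_\infty\Big\}.$$

If both tables have norm at most $M$ at a time $k\ge m$, then (2) gives $|y_k(Q^Y_k)|\le r_{\max}+\gamma M\le M$, so both have norm at most $M$ at time $k+1$. Thus $\ell_A$ and $\ell_B$ are finite.

**Step 3: averaging.** Fix $X$ and $i$, take $\lambda$ and $\tau$ from the table in Section 4, and define

$$x_k:=Q^X_k(i)-Q^*(i),\qquad \eta_k:=\lambda\alpha_ke_k(i),$$

$$u_k:=\tau\big(y_k(Q^Y_k)-y_k(Q^*)\big)+(1-\tau)\big(Q^Y_k(i_k)-Q^*(i_k)\big).$$

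Then

$$x_{k+1}=(1-\eta_k)x_k+\eta_k(u_k+\tau w_k).$$

Indeed, for $i_k=i$ this is (3) with $Q^*(i)$ subtracted, and otherwise it reads $x_{k+1}=x_k$. By (2), $|u_k|\le\rho_X\|Q^Y_k-Q^*\|_\infty$. By (4) and the choice of $m$, Lemma 1 applies with $v_k=\tau w_k$ and gives

$$\limsup_{k\to\infty}|Q^X_k(i)-Q^*(i)|\le\rho_X\ell_Y.$$

Taking the maximum over the finitely many $i$ yields $\ell_X\le\rho_X\ell_Y$. ∎

## Appendix C. Convergence of AGT2-QL

*Proof of Theorem 3.* Here $\rho_A=\gamma$ and $\rho_B=1$. Lemma 3 gives $\ell_A\le\gamma\ell_B\le\gamma\ell_A<\infty$ almost surely. Since $\gamma<1$, we get $\ell_A=0$, and then $\ell_B\le\ell_A=0$. ∎

## Appendix D. Convergence of SGT2-QL

*Proof of Theorem 4.* Here $\rho_A=\rho_B=\rho:=(\gamma+\beta)/(1+\beta)<1$. Lemma 3 gives $\ell_A\le\rho\ell_B\le\rho^2\ell_A<\infty$ almost surely. Hence $\ell_A=0$, and then $\ell_B\le\rho\ell_A=0$. ∎

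## Appendix E. Proof of Theorem 5

Assumption 2 was used only to obtain (4). In the setting of Theorem 5, the equation $TQ^*=Q^*$ shows that $w_k$ has conditional mean zero given $i_k$ and the earlier samples. By the tower property, Lemma 2 still applies to $\xi_k=e_k(i)w_k$, which gives the first part of (4). The second part is the event in the statement. Steps 2 and 3 and Appendices C and D then apply unchanged. ∎

## Appendix F. Proof of Theorems 1 and 2

Suppose that $J_{12}\le\varepsilon$ and $G\le\varepsilon$. Each pair $(s,a)$ has probability $1/(|\mathcal S||\mathcal A|)$, so $\|Q_1-Q_2\|_\infty\le\delta_2$ and, by Jensen's inequality in $s'$, $\|Q_1-TQ_2\|_\infty\le\delta_1$. With $E_j:=\|Q_j-Q^*\|_\infty$, the triangle inequality and the contraction property give

$$E_1\le\gamma E_2+\delta_1,\qquad E_2\le E_1+\delta_2.$$

Substituting each inequality into the other proves the bounds in Theorem 1.

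For equality, take one state, one action, and zero reward, so that $Q^*=0$. Set $Q_1$ and $Q_2$ equal to their respective bounds. Then $Q_1-\gamma Q_2=\delta_1$ and $Q_2-Q_1=\delta_2$, so $J_{12}=G=\varepsilon$.

Under the hypothesis of Theorem 2, each of $J_{12}$, $J_{21}$, and $G$ is at most $\varepsilon$. The first bound of Theorem 1 therefore applies to both $(Q_1,Q_2)$ and $(Q_2,Q_1)$. ∎
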